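# Which Newton Steps Should Be Overrelaxed? Optimal Step Lengths for Singular Equations with Semismooth Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Newton's method with step lengths near a singular solution $x^*$ of $F(x)=0$. We assume that $F$ is 2-regular at $x^*$ along some null direction, and that $F'$ agrees with its directional linearization at $x^*$ up to $O(\|x-x^*\|^{1+\kappa})$. For every $\kappa\in(0,\infty]$ we determine the best R-order of convergence $\Omega(\kappa)$ that step lengths can guarantee on this class. It is attained, from a starlike domain, by a fixed sequence of step lengths that depends only on $\kappa$. On an explicit system in six variables, no sequence of real step lengths does better from any starting point outside one plane. For strongly semismooth Jacobians the optimal order is $\sqrt2$, obtained by overrelaxing every second step. For quadratic equations it is $3^{1/3}$, obtained by overrelaxing every third step. Alternating unit and overrelaxed steps is optimal exactly when $0.7548\ldots\le\kappa\le1.6568\ldots$. For a smooth reformulation of complementarity problems with strongly semismooth derivative, we obtain order $\sqrt2$ from almost every direction at each strongly regular degenerate solution, and order $3^{1/3}$ if the problem is linear.

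**Keywords** Singular Equations · Semismooth Functions · Newton's Method · Overrelaxation · Complementarity Problems

**Mathematics Subject Classification** 65H10 · 90C33

## 1 Introduction

Let $x^*$ be a zero of $F:\mathbb R^n\to\mathbb R^n$ at which $N:=\ker F'(x^*)$ is nontrivial. We are concerned with the iteration
$$x_{k+1}=x_k+\alpha_kp_k,\qquad F'(x_k)p_k=-F(x_k). \tag{1}$$
Under a 2-regularity condition, the choice $\alpha_k\equiv1$ gives linear convergence with ratio $1/2$ [4, 10, 19]. Oberlin and Wright [17] proved this when $F'$ is only strongly semismooth, as happens for smooth reformulations of complementarity problems. They also showed that taking $\alpha_k=\alpha\in[1,2)$ at every second step reduces the error asymptotically by the factor $\frac12(1-\frac\alpha2)$ per pair of steps. They expected that letting $\alpha$ tend to 2 would give superlinear convergence.

Why should it be every second step? We ask which pattern of overrelaxation is best, and how fast (1) can converge when the step lengths are completely free.

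The answer depends on the exponent $\kappa$ in the expansion of $F'$ at $x^*$. Strong semismoothness gives $\kappa=1$, and quadratic equations have $\kappa=\infty$. Suppose that the error has size $2^{-r}$ and that its component transverse to $N$ has size $2^{-h}$. A unit step leaves $r$ essentially unchanged and can raise $h$ to $h+r$. A step of length near 2 leaves $h$ unchanged and can raise $r$ to $\min\{(1+\kappa)r,h\}$. We show that this bookkeeping is exact in the worst case, so that the optimal order $\Omega(\kappa)$ is the largest growth rate obtainable by combining the two moves. Table 1 lists the simplest cases.

**Table 1** Optimal orders and schedules. Here $j=0,1,\dots$, and all other step lengths equal 1. The constant $\kappa_0=0.7548\ldots$ solves $\kappa^2(1+\kappa)=1$, and $\kappa_1=4\sqrt2-4$.

| Range of $\kappa$ | $\Omega(\kappa)$ | Overrelaxed steps |
|---|---|---|
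| $[\kappa_0,1]$ | $\sqrt{1+\kappa}$ | $\alpha_{2j+1}=2-2^{-\kappa(1+\kappa)^j}$ |
| $[1,\kappa_1]$ | $\sqrt2$ | $\alpha_{2j+1}=2-2^{-2^j}$ |
| $[2,\infty]$ | $3^{1/3}$ | $\alpha_{3j+2}=2-4^{-3^j}$ |

In particular, under the assumptions of [17], the problem-independent schedule
$$1,\ \tfrac32,\ 1,\ \tfrac74,\ 1,\ \tfrac{31}{16},\ 1,\ \tfrac{511}{256},\ \dots$$
converges from a starlike domain with R-order $\sqrt2$. No rule for choosing step lengths can guarantee more, even a rule that knows $F$ and $x^*$. The results are local and asymptotic, and they concern only iterations of the form (1).

Section 2 gives the definitions and Section 3 reviews earlier work. Section 4 proves that $\Omega(\kappa)$ is attained, and Section 5 that it cannot be exceeded. Section 6 treats complementarity problems. The combinatorial arguments are in Appendix A.

## 2 Definitions and Properties

Norms are Euclidean, $\mathcal S$ is the unit sphere, and $m=\dim N$. An open set $\mathcal R$ is a *starlike domain* about $x^*$ if $x^*+\lambda(x-x^*)\in\mathcal R$ whenever $x\in\mathcal R$ and $0<\lambda<1$. A direction is *excluded* if the ray from $x^*$ in that direction misses $\mathcal R$.

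A sequence $x_k\to x^*$ has *R-order* $\lambda$ if $(\log(1/\|x_k-x^*\|))^{1/k}\to\lambda$. It has R-order *at most* $\lambda$ if the upper limit of this quantity is at most $\lambda$.

### 2.1 Smoothness Conditions

Let $F$ be continuously differentiable near $x^*$, and let $\kappa\in(0,\infty]$. We use the expansion
$$F'(x^*+d)=F'(x^*)+H(d)+O(\|d\|^{1+\kappa}), \tag{2}$$
where $H:\mathbb R^n\to\mathbb R^{n\times n}$ is Lipschitz continuous and positively homogeneous. For $\kappa=\infty$, the remainder is required to vanish near $d=0$.

For $\kappa\le1$, (2) holds with $H=(F')'(x^*;\cdot)$ whenever $F'$ is $\kappa$-order semismooth at $x^*$ [18]. For the strongly semismooth case $\kappa=1$, see also [7, (7.4.5)].

### 2.2 2-regularity

Iteration (1) is invariant under affine changes of variables and nonsingular linear transformations of $F$. We may therefore assume the *standard form*
$$x^*=0,\qquad x=(u,w)\in\mathbb R^m\times\mathbb R^{n-m},\qquad F'(0)=\begin{bmatrix}0&0\\0&I\end{bmatrix}.$$
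We identify $N$ with $\mathbb R^m$, and write the first $m$ rows of $H(x)$ as $[B(x)\ \ C(x)]$ with $B(x)$ square. The map $F$ is *2-regular along* $d$ if $B(d)$ is nonsingular.

**Assumption 1** *The point $x^*$ is a singular zero of $F$, the expansion (2) holds, and $F$ is 2-regular along some $d\in N$.*

For $\kappa=1$ this follows from Assumption 1 of [17]. As in [10, 17], when $B(x)$ is nonsingular we set
$$g(x)=\big(u+B(x)^{-1}C(x)w,\ 0\big)\in N .$$
We call $t\in\mathcal S$ *regular* if both $B(t)$ and $B(g(t))$ are nonsingular, which forces $g(t)\neq0$. The regular directions form an open set, nonempty under Assumption 1. They are the directions that are not excluded in the convergence theorems of [17].

### 2.3 The Optimal Order

Put $L=1+\kappa$. For $s\ge1$, let $\lfloor s\rfloor_L$ be the largest of $1,L,L^2,\dots$ not exceeding $s$; this is 1 if $L=\infty$. Define $s_0=1$, $s_{b+1}=s_b+\lfloor s_b\rfloor_L$, and
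$$\Omega(\kappa):=\sup_{a,b\in\{1,2,\dots\}}\ \min\{L^a,s_b\}^{1/(a+b)}. \tag{3}$$
Here $a$ and $b$ will count the overrelaxed steps and the unit steps in a cycle.

**Proposition 1** *The function $\Omega$ is nondecreasing and takes the values in Table 1. Moreover $\Omega(\kappa)\ge\sqrt{\min\{L,2\}}$, with equality if and only if $\kappa_0\le\kappa\le\kappa_1$.*

The two moves described in the introduction are the maps
$$\mathsf U(r,h)=(r,\ h+r),\qquad \mathsf D(r,h)=(\min\{Lr,h\},\ h)$$
of the cone $0<r\le h$ into itself. Both are positively homogeneous and componentwise nondecreasing.

**Definition 1** Let $\kappa<\infty$. A *plan* is a sequence $(r_k,h_k)_{k\ge0}$ with $r_0=h_0=r_1=1$ such that:

1. $r_k\le h_k\le(L+1)r_k$ and $r_k\le r_{k+1}\le Lr_k$ for all $k$;
2. $h_{k+1}\le h_k+r_k$ if $r_{k+1}=r_k$, and $h_{k+1}\le h_k$ if $r_{k+1}>r_k$;
3. runs of consecutive indices with $r_{k+1}>r_k$ have length at most some constant $J$.

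Considering the two cases in item 2, we see that every plan satisfies
$$r_{k+1}\le h_k,\qquad h_{k+1}\le\min\{h_k+r_k,\ (L+1)r_k\}. \tag{4}$$

**Lemma 1** *(a) If $k$ maps, each equal to $\mathsf U$ or $\mathsf D$, are applied in succession to $(1,1)$, the first coordinate of the result is at most $\Omega(\kappa)^k$.*

*(b) For $\kappa<\infty$ there is a plan with $r_k^{1/k}\to\Omega(\kappa)$.*

Lemma 1 and Proposition 1 are proved in Appendix A.

## 3 Prior Work

*Convergence to singular solutions.* Reddien [19] and Decker and Kelley [4] proved linear convergence from cones around $N$. Griewank [10] introduced the starlike domain and the map $g$. Oberlin and Wright [17] carried this theory over to strongly semismooth Jacobians. Fischer, Izmailov, and Jelitte [8] treat perturbed Newton methods and the acceptance of full steps under the same smoothness. The rates in [8, 17] are linear.

*Acceleration by step lengths.* For maps with three or more derivatives, superlinear schemes based on cycles of two or three steps are due to Griewank [9, 11], Decker and Kelley [5], Decker, Keller, and Kelley [3], and Kelley and Suresh [16]. The idea of letting the step length approach 2 while keeping the iterates in a cone is that of [16]. We do not claim that two-step convergence of nearly quadratic order is new for smooth maps. Guo and Lancaster [12] showed that a doubled step can be very accurate for Riccati equations, which are quadratic.

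What we add is the matching lower bound, the dependence of the optimal order and pattern on $\kappa$, and attainment by a fixed schedule under (2) alone. We know of no earlier bound on the superlinear order that covers all step-length sequences.

*Other methods.* Kelley [15] reuses a Jacobian for an extra function evaluation, Dallas and Pollock [2] combine successive Newton steps, and Karapetyants, Kolmogorov, and Zapata [14] use a homotopy endgame for corank-one analytic systems. Izmailov and Solodov [13] add second-order information to the equations. These methods are not of the form (1), so our lower bound does not apply to them.

## 4 Acceleration by a Fixed Schedule

**Theorem 1** *Let Assumption 1 hold with $\kappa<\infty$, let $(r_k,h_k)$ be a plan, and set*
$$\alpha_k=2-2^{\,r_k-r_{k+1}}\in[1,2). \tag{5}$$
*There is a starlike domain $\mathcal R$ about $x^*$ that excludes no regular direction, such that for each $x_0\in\mathcal R$ the iteration (1) is well defined and*
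$$x_k-x^*=2^{-k-r_k}\,(\xi+o(1))\quad\text{for some }\xi\in N\setminus\{0\}. \tag{6}$$
*Consequently, for each $\kappa\in(0,\infty]$ there is a sequence of step lengths, depending only on $\kappa$, that gives R-order $\Omega(\kappa)$ from such a domain for every $F$ satisfying Assumption 1.*

The last assertion follows from (6) and Lemma 1(b). For $\kappa=\infty$ we use the plan for $\kappa=2$, since (2) then also holds with exponent 2, and $\Omega(\infty)=\Omega(2)$. We prove (6) in the rest of this section, working in standard form.

### 4.1 The Form of a Newton Step

The important feature of the next lemma is its bound on the transverse component, which improves on the usual $O(\rho^2)$ when $w$ is small. Related cancellations occur in the smooth analyses of [3, 5].

**Lemma 2** *Let $K\subset\mathcal S$ be a compact set on which $B$ is nonsingular. For $x=(u,w)=\rho t$ with $t\in K$ and $\rho>0$ small, $F'(x)$ is nonsingular. The point $y=x-F'(x)^{-1}F(x)$ satisfies, uniformly in $t$,*
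$$y-\tfrac12g(x)=\Big(O(\rho^{1+\kappa}+\rho\|w\|),\ \ O(\rho^{2+\kappa}+\rho\|w\|)\Big). \tag{7}$$

*Proof* The lower right block of $F'(x)$ is $I+O(\rho)$, and the off-diagonal blocks are $O(\rho)$. The Schur complement of the lower right block is therefore $\rho(B(t)+o(1))$. Block inversion gives
$$F'(x)^{-1}=\begin{bmatrix}O(\rho^{-1})&O(1)\\O(1)&O(1)\end{bmatrix}. \tag{8}$$
Integrating (2) along the segment from $0$ to $x$ yields $F(x)=F'(0)x+\frac12H(x)x+O(\rho^{2+\kappa})$. Hence
$$F'(x)y=F'(x)x-F(x)=\tfrac12H(x)x+O(\rho^{2+\kappa}).$$
Since $F'(0)g(x)=0$ and $g(x)=O(\rho)$, it follows that
$$F'(x)\big(y-\tfrac12g(x)\big)=\tfrac12H(x)\big(x-g(x)\big)+O(\rho^{2+\kappa}).$$
Now $x-g(x)=(-B(t)^{-1}C(t)w,\ w)=O(\|w\|)$. Thus the first $m$ components of $H(x)(x-g(x))$ vanish, and the others are $O(\rho\|w\|)$. Multiplying by (8) proves (7). ∎

For $\alpha\in[1,2]$, the relaxed iterate $(u^+,w^+)=(1-\alpha)x+\alpha y$ therefore satisfies
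$$u^+=(1-\tfrac\alpha2)u+O(\|w\|+\rho^{L}),\qquad w^+=(1-\alpha)w+O(\rho\|w\|+\rho^{L+1}). \tag{9}$$

### 4.2 The Anchor Step

Fix a regular direction $\bar t$ and let $v=g(\bar t)/2$. Choose $\delta\in(0,\|v\|/4]$ such that $B$ is nonsingular on the closed ball $V\subset\mathbb R^n$ of radius $2\delta$ about $v$. Choose an open neighborhood $T$ of $\bar t$ in $\mathcal S$ on whose closure $B$ is nonsingular and $\|g(t)/2-v\|\le\delta/4$. We apply Lemma 2 with $K$ consisting of the closure of $T$ and the directions of the points of $V$.

Let $x_0=\varepsilon t$ with $t\in T$. All implied constants below are independent of $k$, $t$, and $\varepsilon$. Write $x_k=(u_k,w_k)$ and $\rho_k=\|x_k\|$, and put
$$\pi_k=2^{2-k-r_k},\qquad z_k=\frac{u_k}{\varepsilon\pi_k},\qquad \eta_k=\varepsilon^{3/2}\,2^{-2k-h_k}.$$
Then $\pi_1=1$, and $\pi_{k+1}=(1-\alpha_k/2)\pi_k$ by (5). Let $j_k\le J$ be the number of consecutive steps with $\alpha_i>1$ immediately preceding $x_k$. We show that, for $\varepsilon$ sufficiently small,
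$$\|z_k-v\|\le\delta,\qquad \|w_k\|\le8^{j_k}\eta_k\qquad\text{for all }k\ge1. \tag{10}$$

Since $\alpha_0=1$, (7) gives $\|z_1-v\|\le\delta/4+O(\varepsilon^\kappa+\varepsilon)\le\delta/2$. It also gives $\|w_1\|=O(\varepsilon^2)$, which is at most $\eta_1$ because $h_1\le2$. Thus (10) holds for $k=1$.

### 4.3 The Induction Step

Suppose that (10) holds up to index $k$. Since $h_k\ge r_k$, we have
$$\|w_k\|/(\varepsilon\pi_k)=O(\varepsilon^{1/2}2^{-k}). \tag{11}$$
Hence $x_k/(\varepsilon\pi_k)\in V$ and $\rho_k=O(\varepsilon2^{-k-r_k})$, so (9) applies at $x_k$. By (4),
$$\rho_k\|w_k\|+\rho_k^{L+1}=O\big(\varepsilon^{5/2}2^{-2k-h_k-r_k}+\varepsilon^{2+\kappa}2^{-2k-(L+1)r_k}\big)=O(\varepsilon^{1/2}\eta_{k+1}).$$
For small $\varepsilon$ we obtain $\|w_{k+1}\|\le|1-\alpha_k|\,\|w_k\|+\eta_{k+1}$. If $\alpha_k=1$, this is the required bound. If $\alpha_k>1$, then $h_{k+1}\le h_k$, so $\eta_k\le4\eta_{k+1}$ and
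$$\|w_{k+1}\|\le(4\cdot8^{j_k}+1)\eta_{k+1}\le8^{j_{k+1}}\eta_{k+1}.$$

For the null-space component, (9) and the inequality $r_{k+1}\le\min\{h_k,Lr_k\}$ give
$$\|z_{k+1}-z_k\|=O\Big(\frac{\|w_k\|+\rho_k^L}{\varepsilon\pi_{k+1}}\Big)=O\big(\varepsilon^{1/2}2^{-k}+\varepsilon^\kappa2^{-\kappa k}\big). \tag{12}$$
The same estimate holds at the earlier indices. For small $\varepsilon$, these bounds sum over all $k$ to at most $\delta/2$. Since $\|z_1-v\|\le\delta/2$, we have $\|z_{k+1}-v\|\le\delta$, which completes the induction.

### 4.4 Convergence Rate

By (12), $z_k$ converges to some $z$ with $\|z-v\|\le\delta$, so $z\ne0$. Together with (11), this proves (6) with $\xi=4\varepsilon z$.

The argument applies to all starting points in a set $\{\varepsilon t: t\in T,\ 0<\varepsilon<\bar\varepsilon\}$, which is a starlike domain. The union of these sets over all regular $\bar t$ is the domain $\mathcal R$ of Theorem 1. ∎

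## 5 A Lower Bound for Arbitrary Step Lengths

Let $x=(u,w)\in\mathbb R^2\times\mathbb R^4$ and $\rho=\|x\|$. Identify $\mathbb R^4$ with the quaternions, and write $\hat u=u_1\mathbf i+u_2\mathbf j$. Define
$$F(x)=\begin{bmatrix}\rho^2\\ u_1^2+2u_2^2-\|w\|^2-\rho^{2+\kappa}\\ (1+\hat u)\,w\end{bmatrix}, \tag{13}$$
where the term $\rho^{2+\kappa}$ is omitted if $\kappa=\infty$.

The origin is the only zero of $F$. The map is in standard form and satisfies (2). Since $\det B(u,0)=4u_1u_2$, Assumption 1 holds. For $\kappa=1$ the second derivative of $F$ is locally Lipschitz, and for $\kappa=\infty$ the map is a quadratic polynomial.

**Theorem 2** *Let $F$ be given by (13), and let $w_0\ne0$. Let $(x_k)$ satisfy (1) with arbitrary real numbers $\alpha_k$. Then $x_k\ne0$ for all $k$, and if $x_k\to0$, its R-order is at most $\Omega(\kappa)$. If in addition $\alpha_k=1$ for all even $k$, its R-order is at most $\sqrt{\min\{L,2\}}$.*

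The iterates are not required to stay in a cone, and the $\alpha_k$ may be chosen with full knowledge of $F$.

Every starlike domain contains points with $w_0\neq0$. Theorems 1 and 2 therefore show that $\Omega(\kappa)$ is the best order that can be guaranteed under Assumption 1. They also show that $3^{1/3}$ is optimal within the class of quadratic polynomial systems.

By Proposition 1, schemes that take a unit step at every second iteration are optimal exactly when $\kappa_0\le\kappa\le\kappa_1$. For example, when $\kappa=\frac12$ they are limited to order $1.224\ldots$, whereas the cycle $\mathsf{UDUDD}$ gives $(3/2)^{3/5}=1.275\ldots$.

### 5.1 A Comparison Lemma

**Lemma 3** *Suppose that, for all large $k$, we have $0<R_k\le W_k$ and*
$$(R_{k+1},W_{k+1})\le\mathsf T_k(R_k,W_k)+(c_k,c_k),$$
*where $\mathsf T_k\in\{\mathsf U,\mathsf D\}$ and $0\le c_k=o(k)$. Then $\limsup R_k^{1/k}\le\Omega(\kappa)$. If $\mathsf T_k=\mathsf U$ for all even $k$, then $\limsup R_k^{1/k}\le\sqrt{\min\{L,2\}}$.*

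*Proof* Put $X_k=(R_k+k,W_k+k)$. Both maps satisfy $\mathsf T(r+k,h+k)\ge\mathsf T(r,h)+(k,k)$, so
$$X_{k+1}\le\mathsf T_kX_k+(c_k+1)(1,1).$$
Both coordinates of $\mathsf T_kX_k$ are at least $k$. Given $\theta>0$, there is thus an even $k_0$ such that $X_{k+1}\le(1+\theta)\mathsf T_kX_k$ for $k\ge k_0$. By monotonicity and homogeneity,
$$X_k\le(W_{k_0}+k_0)(1+\theta)^{k-k_0}\,\mathsf T_{k-1}\cdots\mathsf T_{k_0}(1,1).$$
Lemma 1(a) gives the first claim on letting $\theta\to0$. For the second, note that $\mathsf U$ followed by either map multiplies $r$ by at most $L$, and multiplies $r+h$ by at most 2. ∎

### 5.2 One Step of the Iteration

Let $x=(u,w)$ with $w\ne0$. Let $p=(\Delta u,\Delta w)$ solve $F'(x)p=-F(x)$, and put $x^+=x+\alpha p$ and $\rho^+=\|x^+\|$.

The first equation gives $\langle x,p\rangle=-\rho^2/2$. Hence $\langle x,x^+\rangle=(1-\alpha/2)\rho^2$, and
$$\rho^+\ge|1-\alpha/2|\,\rho. \tag{14}$$

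The quaternion equation gives $\Delta w=-w-qw$, where $q=(1+\hat u)^{-1}\widehat{\Delta u}$ and $\|q\|\le\|\Delta u\|$. Thus
$$w^+=(1+\hat u)^{-1}\big[(1-\alpha)(1+\hat u)-\alpha\widehat{\Delta u}\big]w .$$
The quaternion norm is multiplicative, so separating real and imaginary parts yields
$$\|w^+\|^2=\frac{(1-\alpha)^2+\|(1-\alpha)u-\alpha\Delta u\|^2}{1+\|u\|^2}\,\|w\|^2. \tag{15}$$

Substituting the expressions for $\langle x,p\rangle$ and $\Delta w$ into the second equation, we find
$$2u_1\Delta u_1+4u_2\Delta u_2+2\langle w,qw\rangle=-(u_1^2+2u_2^2+\|w\|^2)-\tfrac\kappa2\rho^{2+\kappa},$$
with the last term absent if $\kappa=\infty$. The right side is at most $-\rho^2$. The left side has absolute value at most $(4\rho+2\rho^2)\|\Delta u\|$. Therefore
$$\|\Delta u\|\ge\rho/(4+2\rho). \tag{16}$$
By (15) and (16), $w^+\ne0$ for every $\alpha$.

Finally, let $\kappa<\infty$ and $\rho\le1$. Euler's identity for the two homogeneous parts of $F_2$ gives
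$$F_2'(x)x^+=(2-\alpha)F_2(x)-\kappa\rho^{2+\kappa}.$$
We have $\|F_2'(x)\|\le(6+\kappa)\rho$ and $|F_2(x)|\le2\rho^2$. Also $|2-\alpha|\le2\rho^+/\rho$ by (14). Hence
$$\rho^+\ge\frac{\kappa}{10+\kappa}\,\rho^{L}. \tag{17}$$

### 5.3 Proof of Theorem 2

We have shown that $w_k\ne0$ for all $k$. Suppose that $x_k\to0$, and consider a step with $\rho<1$, so that $\|\Delta u\|\ge\rho/6$.

If $|1-\alpha|\le\frac1{13}$, then
$$\|(1-\alpha)u-\alpha\Delta u\|\ge\tfrac{12}{13}\cdot\tfrac\rho6-\tfrac\rho{13}=\tfrac\rho{13}.$$
For a constant $c>0$, (14) and (15) then give
$$\rho^+\ge c\rho,\qquad\|w^+\|\ge c\rho\|w\|. \tag{18}$$
If $|1-\alpha|>\frac1{13}$, then (15), (17), and $\rho^+\ge\|w^+\|$ give
$$\rho^+\ge c\max\{\rho^L,\|w\|\},\qquad\|w^+\|\ge c\|w\|, \tag{19}$$
where $\rho^\infty=0$.

Put $R_k=\log(1/\rho_k)$ and $W_k=\log(1/\|w_k\|)$. Then (18) and (19) are the hypothesis of Lemma 3 with $\mathsf T_k=\mathsf U$ and $\mathsf T_k=\mathsf D$ respectively, and with $c_k$ constant. Both bounds in Theorem 2 follow. ∎

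## 6 Application to Complementarity Problems

The problem NCP($f$) asks for $x\ge0$ with $f(x)\ge0$ and $x^Tf(x)=0$. Its solutions are the zeros of the map $\Psi$ of Evtushenko and Purtov [6], given by
$$\Psi_i(x)=2x_if_i(x)-\min\{0,x_i+f_i(x)\}^2 .$$
If $f'$ is strongly semismooth at a solution $x^*$, then so is $\Psi'$ [17, Section 6.2], and (2) holds with $\kappa=1$. If $f$ is affine, then near $x^*$ each $\Psi_i$ is either a quadratic polynomial or a piecewise quadratic function that is positively homogeneous of degree 2 in $x-x^*$. In that case (2) holds with $\kappa=\infty$.

Let $M=f'(x^*)$, let $\beta=\{i:x_i^*=f_i(x^*)=0\}$, and let $\gamma=\{i:x_i^*>0\}$. The solution is *degenerate* if $\beta\ne\emptyset$. It is *strongly regular* [20] if $M_{\gamma\gamma}$ is nonsingular and
$$S=M_{\beta\beta}-M_{\beta\gamma}M_{\gamma\gamma}^{-1}M_{\gamma\beta}$$
is a P-matrix, that is, all its principal minors are positive.

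### 6.1 Strongly Regular Solutions

**Theorem 3** *Let $x^*$ be a strongly regular degenerate solution of NCP($f$), with $f'$ strongly semismooth at $x^*$. Then $\Psi$ satisfies Assumption 1 with $\kappa=1$, and almost every direction is regular.*

*Hence (1), applied to $\Psi$ with the second schedule of Table 1, converges with R-order $\sqrt2$ from a starlike domain whose excluded directions have measure zero. If $f$ is affine, the third schedule does so with R-order $3^{1/3}$.*

*Proof* The rows of $\Psi'(x^*)$ indexed by $\beta$ vanish. The other rows are positive multiples of $M_i$ for $i\in\gamma$ and of $e_i^T$ for $i\notin\beta\cup\gamma$, and they are linearly independent. Thus $N$ is parametrized by $z=d_\beta$, and $(Md)_\beta=Sz$ for $d\in N$. We may take the equations in $\beta$ as the first block of the standard form.

For $d\in\mathbb R^n$ and $i\in\beta$, differentiation shows that row $i$ of $H(d)$ is
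$$2\big((Md)_ie_i^T+d_iM_i\big)\qquad\text{or}\qquad-2\big(d_ie_i^T+(Md)_iM_i\big),$$
according as $d_i+(Md)_i$ is nonnegative or negative.

For $\sigma\subseteq\beta$, let $H^\sigma(d)$ be the matrix with rows indexed by $\beta$ that uses the first formula for $i\in\sigma$ and the second for $i\notin\sigma$. Let $B^\sigma(d)$ be its restriction to $N$, and put
$$\Pi^\sigma(d)=\det B^\sigma(d),\qquad g^\sigma(d)=B^\sigma(d)^{-1}H^\sigma(d)d\in N.$$
These are polynomial and rational functions of $d$, respectively. At each $d$, the objects $B$ and $g$ agree with $B^\sigma$ and $g^\sigma$ for some $\sigma$.

We claim that no $\Pi^\sigma$ vanishes identically on $N$. Let $E$ be diagonal, with entries $1$ on $\sigma$ and $-1$ on $\beta\setminus\sigma$. Then $ESE$ is a P-matrix, so there is $y>0$ with $ESEy>0$ [1, Corollary 3.3.5]. Take $d\in N$ with $d_\beta=Ey$. The numbers $d_i$ and $(Md)_i$ are both positive for $i\in\sigma$ and both negative for $i\in\beta\setminus\sigma$. Therefore $B^\sigma(d)=D_1+D_2S$ with positive diagonal matrices $D_1$ and $D_2$. Its determinant is positive, by expansion in the principal minors of $S$. This proves the claim.

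On $N$ we have $g^\sigma(d)=d$ wherever $\Pi^\sigma(d)\ne0$. By the claim, each rational function $\Pi^\tau\circ g^\sigma$ with $\sigma,\tau\subseteq\beta$ is therefore not identically zero. A direction that is not regular is a zero of some $\Pi^\sigma$ or of some $\Pi^\tau\circ g^\sigma$. These zero sets are finitely many cones of measure zero, so almost every direction is regular. In particular, Assumption 1 holds, and Theorem 1 gives the remaining statements. ∎

The corresponding density result in [17, Theorem 6] assumes 2-regularity along every nonzero $d\in N$. That condition fails at every strongly regular solution with $|\beta|\ge3$, since one can choose $z\ne0$ with $z_i=(Sz)_i=0$.

The proof also shows that strong regularity implies 2-regularity along almost every $d\in N$. For the test problem doubleknot, this agrees with Table 1 of [17] and corrects the remark in its Section 6.5.

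### 6.2 Sharpness of the Orders

The map (13) does not arise from a strongly regular problem. The orders in Theorem 3 are nevertheless sharp in the following more restricted sense. Call a sequence $x_k\to x^*$ *confined* if, for some $\delta>0$ and all $k$,
$$0<\|x_k-x^*\|\le\tfrac14,\qquad (x_k)_i\ge\delta\|x_k-x^*\|\quad(i\in\beta).$$
In both examples below, the sequences of Theorem 3 are confined when they start sufficiently close to $x^*$ along a direction that is positive on $\beta$.

**Proposition 2** *(a) There is an NCP in four variables, with $f$ analytic near a strongly regular degenerate solution, for which every confined sequence (1) starting outside a certain plane has R-order at most $\sqrt2$.*

*(b) There is a linear complementarity problem in two variables, with a strongly regular degenerate solution, that has the following property. For each fixed sequence $(\alpha_k)$ and almost every $x_0$, the sequence (1), if confined, has R-order at most $3^{1/3}$.*

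*Proof* In this proof, subscripts on $x$ denote components, and $\rho=\|x-x^*\|$.

(a) Let $x^*=(0,0,1,1)$ and $w=(x_3-1)+\mathrm i(x_4-1)\in\mathbb C$. Define $f$ near $x^*$ by
$$f_1=x_1+x_2^2,\qquad f_2=x_2,\qquad x_3f_3+\mathrm i\,x_4f_4=(1+\mathrm ix_2)w .$$
Then $f'(x^*)=I$ and $\beta=\{1,2\}$. Near the points of a confined sequence, $\Psi/2=(\varphi,\ x_2^2,\ (1+\mathrm ix_2)w)$ with $\varphi=x_1^2+x_1x_2^2$. One step of (1) gives
$$x_2^+=(1-\tfrac\alpha2)x_2,\qquad w^+=\frac{1-\alpha+\mathrm ix_2^+}{1+\mathrm ix_2}\,w,\qquad \varphi'(x)(x^+-x^*)=(2-\alpha)\varphi(x)+x_1x_2^2 .$$
The first identity gives $\rho^+\ge\delta|1-\alpha/2|\rho$. The third then gives $\delta^3\rho^3=O(\rho\rho^+)$. By the second, $w$ remains nonzero if it is nonzero initially.

Thus (18) holds when $|1-\alpha|\le\frac12$, and (19) holds with $L=2$ otherwise. Lemma 3 applies.

(b) Let $f(x)=(x_1,1+x_1)$ and $x^*=0$, and write $x=(u,w)$. Near the points of a confined sequence, $\Psi/2=(u^2,(1+u)w)$. Hence
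$$u_{k+1}=P_ku_0,\qquad w_{k+1}=\frac{1-\alpha_k+P_ku_0}{1+u_k}\,w_k,\qquad P_k=\prod_{i\le k}(1-\alpha_i/2).$$
Confinement requires $P_k>0$. The set of $u_0$ with $|1-\alpha_k+P_ku_0|<P_k/k^2$ is an interval of length $2/k^2$. By the Borel–Cantelli lemma, for almost every $u_0$ these numerators never vanish and are eventually at least $P_k/k^2$ in absolute value. Fix such a $u_0$, and let $w_0\ne0$.

If $|1-\alpha_k|\le\frac12$, then $P_k\ge u_{k+1}\ge\delta\rho_k/4$. So for large $k$, (18) holds with $c$ replaced by $c/k^2$. Otherwise $|1-\alpha_k/2|\le\frac32|1-\alpha_k|$, so the numerator has absolute value at least $\frac14$, and (19) holds with $L=\infty$. Lemma 3 applies with $c_k=O(\log k)$. ∎

We leave open whether $\sqrt2$ remains a barrier for some $C^\infty$ map when the iterates are not restricted to a cone. By Theorem 2 for $\kappa=1$ and $\kappa=\infty$, it is a barrier for some map with Lipschitz second derivative, and $3^{1/3}$ is a barrier for some quadratic polynomial map.

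## A Growth of the Exponents: Details of Proof

### A.1 Proof of Lemma 1(a)

Cut the sequence of maps after each application of $\mathsf D$ at a state with $Lr\ge h$. Such an application produces a multiple of $(1,1)$. By homogeneity, it suffices to bound the growth of $r$ over each piece, started at $(1,1)$.

Suppose that a piece contains $a$ maps $\mathsf D$ and $b$ maps $\mathsf U$. Before its last map, $r$ is always a power of $L$ not exceeding $h$. Each $\mathsf U$ therefore increases $h$ by at most $\lfloor h\rfloor_L$. Since $s\mapsto s+\lfloor s\rfloor_L$ is increasing, the piece ends with $h\le s_b$. Thus it ends with
$$r\le\min\{L^a,s_b\}\le\Omega(\kappa)^{a+b},$$
where the minimum equals 1 if $a=0$ or $b=0$. ∎

### A.2 Proof of Lemma 1(b)

Given $a,b\ge1$, put $G=\min\{L^a,s_b\}>1$. We construct a *block* leading from $(1,1)$ to $(G,G)$. While $r<G$, proceed as follows:

- if $\min\{Lr,G\}\le h$, replace $r$ by $\min\{Lr,G\}$, and if this equals $G$, also replace $h$ by $G$;
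- otherwise, replace $h$ by $h+r$.

There are at most $a$ steps of the first kind. At a step of the second kind, $r$ is a power of $L$ with $r\le h<Lr$, so $r=\lfloor h\rfloor_L$, and moreover $h<s_b$. Hence $h$ runs through $s_0,s_1,\dots$, and there are at most $b$ such steps. The block thus has length $\ell\le a+b$.

The block begins with a step of the second kind, and $r\le h<(L+1)r$ throughout. Runs of steps of the first kind therefore have length at most $1+\log_L(L+1)$. It follows that any concatenation of rescaled blocks is a plan.

Each step of a plan is bounded above by $\mathsf U$ or $\mathsf D$, so part (a) gives $r_k\le\Omega(\kappa)^k$. If the supremum in (3) is attained, we repeat the corresponding block. The blocks with $(a,b)=(1,1)$ and $(1,2)$ give the schedules of Table 1.

Otherwise, choose blocks with $G_i^{1/\ell_i}\to\Omega(\kappa)$. Repeat the $i$th block until the total length so far exceeds $i\,\ell_{i+1}$, and then pass to the next. The unfinished block then occupies a vanishing fraction of the first $k$ steps, so $r_k^{1/k}\to\Omega(\kappa)$. ∎

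### A.3 Proof of Proposition 1

The map $\mathsf D$ is nondecreasing in $L$, so the two parts of Lemma 1 show that $\Omega$ is nondecreasing. Taking $a=b=1$ in (3) gives $\Omega\ge\sqrt{\min\{L,2\}}$.

*The range $\kappa\le1$.* Put $K_b=1+(L^b-1)/(L-1)$. Then $K_{b+1}=K_b+L^b$ and
$$L^b\le K_b\le L^b/(L-1).$$
By induction, $s_b\ge K_b$.

If $\kappa\ge\kappa_0$, then $1/(L-1)\le\sqrt L$. Hence $K_b\le L^{b+1/2}$, and induction gives $s_b=K_b$. For integers $a$ and $b$ we have $\min\{a,b+\frac12\}\le\frac12(a+b)$, so $\Omega=\sqrt L$.

If $\kappa<\kappa_0$, then $K_b/L^b\to1/(L-1)>\sqrt L$. Taking $a=b+1$ with $b$ large shows that $\Omega>\sqrt L$.

*The range $1\le\kappa\le\kappa_1$.* By monotonicity, it suffices to prove that $\Omega\le\sqrt2$ for $L=4\sqrt2-3$. Since $1+\sqrt2<L<2\sqrt2$, induction gives
$$s_{2j}=1+2\,\frac{L^j-1}{L-1},\qquad s_{2j+1}=s_{2j}+L^j,$$
with both numbers in $[L^j,L^{j+1})$. Consequently, for $b\ge1$,
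$$s_{b+2}=Ls_b+3-L\le\tfrac12(L+3)s_b=2^{3/2}s_b .$$
Starting from $s_1=2$ and $s_2=3$, we obtain $s_b\le2^{(b+j+1)/2}$ with $j=\lfloor b/2\rfloor$. If $a\ge j+1$, this is at most $2^{(a+b)/2}$. If $a\le j$, then $L^a\le2^{3a/2}\le2^{(a+b)/2}$. Hence $\Omega\le\sqrt2$.

*The range $\kappa>\kappa_1$.* For $\kappa_1<\kappa\le2$, both $s_3=3+L$ and $L^2$ exceed $2^{5/2}$. The pair $(a,b)=(2,3)$ gives $\Omega>\sqrt2$, and monotonicity extends this to all $\kappa>\kappa_1$.

For $\kappa\ge2$, the pair $(1,2)$ gives $\Omega\ge3^{1/3}$. For $\kappa=\infty$ we have $s_b=b+1$, so
$$\Omega(\infty)=\max_{b\ge1}(b+1)^{1/(b+1)}=3^{1/3}.$$
Monotonicity completes the proof. ∎
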